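# Proximal Reinforcement Learning without Completeness: Off-Policy Evaluation with Exponentially More Hidden States than Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Logged decisions in medicine and education often depend on a state that the decision maker saw and the analyst does not. Proximal methods evaluate new policies from such logs by assuming, in effect, that different *mixtures* of hidden states produce different observations. This requires at least as many observation values as hidden states. We show that it is enough for different *states* to produce different observation laws, provided that the model is time-homogeneous and that some known pattern of actions more likely than not leaves the hidden state where it was. Under these conditions the value of every covered history-dependent policy is identified, even with a binary observation and a continuum of hidden states. For $k$ hidden states with constant margins in both conditions, we estimate all these values from a number of episodes polynomial in $k$ and the horizon. The estimator runs in polynomial time even when there are only $O(\log k)$ observation values, and it needs only the coverage condition used when the state is observed. We also obtain a root-$n$ rate. Lower bounds show that neither condition can be dropped, that well-conditioned transitions are no substitute, and that our exponent for small alphabets is optimal in the separation up to a logarithmic factor.

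## 1 Introduction

Off-policy evaluation (OPE) asks what a new policy would earn, using only records of what an old policy did. The task is hardest when the old policy acted on information that was not recorded, because the logged actions are then confounded with their outcomes. A partially observed Markov decision process (POMDP) whose logging policy sees the hidden state is a standard model of this situation.

Consider a clinic that follows patients with a chronic illness. The physician distinguishes thousands of clinical conditions and prescribes accordingly. The database holds the prescription, an outcome, and a short, noisy daily questionnaire. Any two conditions give somewhat different distributions of answers, but there are far fewer possible answers than conditions. A condition typically lasts a few days, which is much too short to recognize it from the answers. Can a new treatment rule be evaluated from these records?

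Bennett and Kallus (2021) asked when policy values are identified in confounded POMDPs and how they should be estimated. Their answer, proximal reinforcement learning, rests on bridge functions, which express functions of the hidden state as conditional means of functions of a proxy. In their tabular analysis, bridge functions are obtained by assuming that the observation laws of the states are linearly independent. This is a completeness condition, and it fails in the clinic.

We replace linear independence by pairwise distinctness. In exchange, we ask for a *return pattern*: a known set of action sequences after which the hidden state is more likely than not unchanged. One exists whenever the state stays put with probability bounded above one half. We obtain three results.

1. **Identification.** The values of all covered history-dependent policies are identified, on an arbitrary standard Borel state space (Theorem 1).
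2. **Estimation.** With $k$ pairwise separated states, polynomially many episodes suffice, although $k$ may be exponential in the number of observation values (Theorem 2 and Corollary 1). We assume no bridge functions, no multi-step observability and no coverage of belief states. If every state is visited, the error decays as $n^{-1/2}$ (Theorem 3).
3. **Limits.** Identification fails when the probability of staying is exactly one half. If the return pattern is replaced by a well-conditioned transition matrix, the sample size can be exponential in a power of $k$ (Theorem 4).

The idea is to obtain repeated measurements of a state that was measured only once. We read observations at several spacings and extrapolate, with explicit signed weights, to spacing zero. We call this *rewinding*. For a fixed return margin, simulating $m$ measurements inflates the variance by $e^{O(m)}$. Since $O(\log k)$ measurements tell $k$ separated states apart, the total cost is polynomial in $k$.

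## 2 Related Work

The closest line of work treats OPE in confounded POMDPs through proxies, following Miao, Geng and Tchetgen Tchetgen (2018). Tennenholtz et al. (2020) and Nair and Jiang (2021) give tabular identification formulas under rank conditions. Bennett and Kallus (2021), Shi et al. (2022) and Miao, Qi and Zhang (2022) develop estimators based on bridge functions. Lu et al. (2023), Hong et al. (2024) and Venkatesh and Malikopoulos (2026) extend this approach to policy optimization and model-based methods. All of these assume rank conditions, completeness or the existence of bridge functions. Several allow continuous observations and time-varying dynamics, which we do not, so our assumptions and theirs are not nested.

Without confounding, models with more states than observations are usually handled by assuming that a window of future observations is complete, with a bounded condition number (Liu et al., 2022; Uehara et al., 2023; Zhang and Jiang, 2025; Zhang et al., 2026). Offline results also use coverage conditions on belief states. Even both together are insufficient for history-dependent logging policies (Jajoo, 2026; Luo et al., 2026). For our memoryless logging policies, we derive the required conditioning from assumptions on single states and pairs of states.

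Pairwise separation is known to suffice when repeated measurements are available. Guo et al. (2023) introduce distinguishable POMDPs and learn them online, given extra observations of each visited state after the episode. Chen et al. (2024) learn separated latent MDPs, in which the hidden variable never changes. Our step of recognizing states from repeated measurements follows these works. What we add is that such measurements can be simulated from ordinary confounded logs while the state keeps changing.

For finite hidden Markov models, Alexandrovich et al. (2016) prove identification from distinct observation laws and an ergodic, invertible transition matrix. Hu and Shum (2012) and Shaw et al. (2026) give related spectral identification results for controlled systems. Theorem 4(c) shows that separation and invertibility, even with constant margins, do not by themselves give polynomial sample complexity. Polynomial guarantees for overcomplete hidden Markov models are known for sparse chains without short cycles and with random outputs (Sharan et al., 2017), and for smoothed models (Bhaskara et al., 2019). In both cases the number of states is polynomial in the observation dimension. To our knowledge, Theorem 2 is new even for hidden Markov models.

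Finally, we borrow several tools. Cancelling a transition matrix to expose a diagonal one is the basis of spectral learning (Chang, 1996; Mossel and Roch, 2006; Hsu et al., 2012), which we use directly in Theorem 3. Our signed weights are a form of Richardson extrapolation. Related weights appear in unseen-species estimation (Efron and Thisted, 1976) and quantum error mitigation (Temme et al., 2017). The moment matching in Theorem 4(d) follows the approach of Chen et al. (2024).

## 3 Problem Setting

The hidden state lies in a standard Borel space $\mathcal S$. Observations, actions and rewards lie in finite sets $\mathcal O$, $\mathcal A$ and $\mathcal R\subset[0,1]$, with $d=|\mathcal O|\ge2$. A logged episode starts from $S_1\sim\mu$ and evolves by
$$
O_t\sim P_O(\cdot\mid S_t),\qquad A_t\sim\pi_b(\cdot\mid S_t,O_t),\qquad (R_t,S_{t+1})\sim K(\cdot\mid S_t,A_t).
$$
Each draw is independent of the past given its conditioning variables. The kernels do not depend on $t$, and they and $\mu$ are unknown. We observe $X_t=(O_t,A_t,R_t)\in\mathcal X$ along independent episodes. The logging policy may use the hidden state, which is the source of confounding.

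A target policy $\pi$ chooses $A_t$ as any randomized function of $(X_1,\dots,X_{t-1},O_t)$. Its value is $v(\pi)=\mathbb E_\pi\sum_{t=1}^HR_t$.

Let $\omega_\pi$ be the law of $(S_t,A_t)$ under $\pi$, averaged over $t\le H$. Fix $H_b\in\{1,\dots,H\}$, and let $\omega_b$ be the logged law of $(S_t,A_t)$, averaged over $t\le H_b$. We use the same symbols for the state marginals. We call $\pi$ *covered* if $\omega_\pi\ll\omega_b$. For finite $\mathcal S$ we define
$$
C(\pi)=\max_{s,a}\frac{\omega_\pi(s,a)}{\omega_b(s,a)},
$$
with $0/0=0$. This is the usual concentrability coefficient of a fully observed MDP.

Signed measures on $\mathcal S$ are written as row vectors, and kernels act on them from the right. We write $\|\nu\|$ for the total mass of $|\nu|$. The letters $c$ and $c'$ denote positive absolute constants that may change between occurrences.

## 4 Identification Theory

We first explain why bridge functions are unavailable when there are many hidden states. We then give our identification result and some settings in which it applies.

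### 4.1 Bridge Functions and Their Limitations

In each reduction proposed by Bennett and Kallus (2021), the outcome-side proxy is all or part of $O_t$. An outcome bridge function then exists only if a certain expected outcome, viewed as a function of the state, lies in the span of the $d$ functions $P_O(o\mid\cdot)$. With more than $d$ states this span is a proper subspace, and nothing in the model places the expected outcome in it. Adding later observations would enlarge the span. However, those observations are affected by $A_t$, so they are not valid negative control outcomes.

### 4.2 Identification by Rewinding

Our assumption on the dynamics concerns blocks of $b$ consecutive steps.

**Assumption 1 (Return pattern).** There are a known set $E\subseteq\mathcal A^b$ and a margin $\delta\in(0,1]$ such that, for every state $s$,
$$
P(A_{1:b}\in E,\ S_{b+1}=s\mid S_1=s)-P(A_{1:b}\in E,\ S_{b+1}\ne s\mid S_1=s)\ge\delta .
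$$
In addition, either $\pi_b$ does not depend on the observation, or all sequences in $E$ begin with the same action.

Let $p_s$ be the law of $O_1$ given $S_1=s$ and $A_{1:b}\in E$. If $\pi_b$ ignores the observation, as in Bennett and Kallus (2021), then $p_s=P_O(\cdot\mid s)$. Define the kernel
$$
M(s,\cdot)=P(A_{1:b}\in E,\ S_{b+1}\in\cdot\mid S_1=s),
$$
and let $D_o$ be multiplication by $s\mapsto p_s(o)$. Under either alternative in Assumption 1, $O_1$ is independent of $S_{b+1}$ given $S_1$ and $A_{1:b}\in E$. Therefore
$$
P(O_1=o,\ A_{1:b}\in E,\ S_{b+1}\in\cdot\mid S_1=s)=(D_oM)(s,\cdot). \tag{1}
$$

Suppose we could freeze the state and draw $m$ observations $\mathbf o=(o_1,\dots,o_m)$ from $p_s$. This experiment has kernel $D_{\mathbf o}=D_{o_1}\cdots D_{o_m}$. In the logs, a factor $M$ follows every $D_o$, and our task is to remove these factors.

Fix $\ell\ge m$, and let $\mathcal G$ be the set of positive integer vectors $g=(g_1,\dots,g_m)$ with $|g|=\sum_i g_i\le\ell$. To *read $g$ from time $t$*, take the $|g|$ consecutive blocks of length $b$ that start at $t$, numbered from zero. The reading is *valid* if the actions of every block lie in $E$. It returns the first observation of each of the blocks numbered $0,\ g_1,\ g_1+g_2,\ \dots,\ g_1+\dots+g_{m-1}$, and it ends at time $t+b|g|$.

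By (1), a valid reading that returns $\mathbf o$ has kernel $D_{o_1}M^{g_1}\cdots D_{o_m}M^{g_m}$. We combine readings as follows:
$$
\widetilde D_{\mathbf o}=\sum_{g\in\mathcal G}w(g)\,D_{o_1}M^{g_1}\cdots D_{o_m}M^{g_m},\qquad w(g)=(-1)^{|g|-m}\binom{\ell}{|g|}. \tag{2}
$$

**Lemma 1 (Rewinding).** *We have $\sum_g|w(g)|\le3^\ell$. Under Assumption 1, every finite signed measure $\nu$ satisfies*
$$
\sum_{\mathbf o\in\mathcal O^m}\big\|\nu(\widetilde D_{\mathbf o}-D_{\mathbf o})\big\|\le(2/\delta)^m e^{-\delta\ell/2}\,\|\nu\| .
$$

The weights do not depend on the model, and the bound involves neither $|\mathcal S|$ nor $d$. The lemma also controls the state at the end of the reading. We can therefore measure a state, watch one ordinary logged step from that same state, and then measure its successor. This gives our identification result.

**Theorem 1.** *Consider two models, possibly on different state spaces, that satisfy Assumption 1 with the same $E$ and in which $s\mapsto p_s$ is injective. Suppose that they induce the same law of $(X_t)_{t\ge1}$. Then they assign the same value to every target policy that is covered in at least one of them.*

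For example, a binary observation with $P(O_t=1\mid S_t=s)$ strictly increasing in $s$ suffices for a hidden state in $[0,1]$. The proofs of Lemma 1 and Theorem 1 are in Appendix A.

### 4.3 Specific Return Patterns

**Persistent states.** Let $b=1$ and $E=\mathcal A$, and suppose that $\pi_b$ ignores the observation. Assumption 1 then says that the logged chain stays put with probability at least $(1+\delta)/2$. This holds for any continuous-time hidden chain whose maximal jump rate, multiplied by the recording interval, is below $\log 2$.

**One passive action.** Let $E=\{a_0\}$, where $a_0$ is an action such as watchful waiting. Suppose that $a_0$ is logged with probability at least $u$ in every state, and that it preserves the state with probability at least $(1+\delta_0)/2$. Then $\delta=u\delta_0$. The other actions may have arbitrary, even singular, transition matrices. The logging policy may also read $O_t$, so the observation need not be a negative control outcome.

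**An action that can be undone.** Let $E=\{(a,a')\}$, where $a'$ reverses the effect of $a$. If both actions are logged with probability at least $u$ in every state, then $\delta=u^2$. Here the state may change at every step.

## 5 Policy Value Estimators

For estimation we need a quantitative form of injectivity. Let $\mathcal P$ be the set of distributions on $\mathcal O$. Given a class $\mathcal F$ of functions $\mathcal O\to[-1,1]$, put $\operatorname{dist}(p,q)=\sup_{f\in\mathcal F}|pf-qf|$. Let $\chi\ge1$ be such that the empirical law $\hat p$ of $m$ independent draws from $p$ satisfies $\mathbb E\operatorname{dist}(\hat p,p)\le\sqrt{\chi/m}$, for all $p$ and $m$. Standard choices are:

- $\chi=1$ for the Euclidean distance, or for the maximum mean discrepancy of a kernel bounded by one;
- $\chi=2\log(2|\mathcal F|)$ for a finite class;
- $\chi=d$ for the $\ell_1$ distance.

**Assumption 2 (Pairwise separation).** There are at most $k$ states, and $\operatorname{dist}(p_s,p_{s'})\ge\Delta$ for all $s\ne s'$, where $\Delta\in(0,1]$.

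For the $\ell_1$ distance and $\Delta=1/2$, this allows $e^{\Omega(d)}$ states. The estimator is given $E,\delta,k,\Delta$ and the distance.

### 5.1 The Estimator

We first turn repeated measurements into a point near $p_s$. An *$(m,B)$-locator* with radius $\eta$ and error $\beta$ is a randomized rule that maps $\mathbf o\in\mathcal O^m$ to a signed measure on $\mathcal P$ with at most $B$ atoms and norm at most $B$. When the entries of $\mathbf o$ are independent draws from $p$, the expectation $L_p$ of this measure must be a probability measure satisfying
$$
L_p\{y:\operatorname{dist}(y,p)>\eta\}\le\beta .
$$

**Lemma 2.** *Let $\eta,\beta\in(0,1)$.*

*(a) There is a locator with $m=\lceil8\eta^{-2}(\chi+\log(1/\beta))\rceil$ and $B=1$.*

*(b) For the $\ell_1$ distance, there is a locator with $m=\lceil2\eta^{-1}(d\log(10/\eta)+\log(4/\beta))\rceil$ and $B=(2e)^m$.*

*Both can be computed in expected time $e^{O(m)}\operatorname{poly}(d)$.*

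The first locator is the empirical law. The second uses signed weights to reduce $\eta^{-2}$ to about $\eta^{-1}$, which matters because $m$ appears in an exponent.

For a target accuracy $\varepsilon$, set $\eta=\Delta/13$ and $\beta=\varepsilon/(216kH^2)$. Choose either locator and put
$$
\ell=\Big\lceil\tfrac2\delta\Big(m\log\tfrac2\delta+\log\tfrac{B^2}\beta\Big)\Big\rceil,\qquad W=(3^\ell B)^2. \tag{3}
$$

We convert each episode into a signed measure $\Lambda$ on $\mathcal P\times\{0,1\}\times\mathcal X\times\mathcal P$. Draw $T$ uniformly from $\{1,\dots,H_b\}$ and set $Z=\mathbb 1\{T=1\}$. For each pair $g,g'\in\mathcal G$, read $g$ from time $T$, record $x=X_{T+b|g|}$, and read $g'$ from time $T+b|g|+1$. If both readings are valid and return $\mathbf o$ and $\mathbf o'$, add
$$
w(g)w(g')\ \operatorname{loc}(\mathbf o)\otimes(\text{unit mass at }(Z,x))\otimes\operatorname{loc}(\mathbf o')
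$$
to $\Lambda$, using independent runs of the locator. Then $\Lambda$ has norm at most $W$ and at most $W$ atoms. Let $\Lambda^\flat$ be the average of its two marginals on $\mathcal P$.

Split the episodes into three equal batches and proceed as follows.

1. **Propose.** From the first batch, collect every point of $\mathcal P$ that is a coordinate of an atom.
2. **Screen.** Keep a proposed point $y$ if the average of $\Lambda^\flat$ over the second batch gives mass at least $8\beta$ to the closed ball of radius $2\eta$ around $y$. Choose a maximal set of kept points with pairwise distances above $6\eta$, and call them centers. Decode a point of $\mathcal P$ as its nearest center if that center is within $4\eta$, and discard it otherwise.
3. **Count.** Average $\Lambda$ over the third batch and decode both of its $\mathcal P$-coordinates. Replace negative entries by zero. This gives a table $\hat\tau(s,z,x,s')$ whose states are the centers.
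4. **Fit.** Normalize marginals of $\hat\tau$ to obtain $\hat\mu(s)\propto\hat\tau(s,z=1)$, $\hat P_O(o\mid s)\propto\hat\tau(s,o)$ and $\hat K(r,s'\mid s,a)\propto\hat\tau(s,a,r,s')$. Fill zero rows arbitrarily.

The estimate $\hat v(\pi)$ is the value of $\pi$ in the fitted POMDP. It can be approximated by simulation for any policy that can be executed.

### 5.2 Polynomial Sample and Time Complexity

Write $\lambda=\delta^{-1}\log(2/\delta)$. The following is our main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\varepsilon,\xi\in(0,1/2]$. According to whether locator (a) or (b) is used, put*
$$
m_*=\frac{\chi+\log(kH/\varepsilon)}{\Delta^2}\qquad\text{or}\qquad m_*=\frac{d\log(2/\Delta)+\log(kH/\varepsilon)}{\Delta}.
$$
*Suppose we have $n\ge|\mathcal X|\,e^{c\lambda m_*}\log(1/\xi)$ episodes of length at least $H_b+cb\lambda m_*$. Then, with probability at least $1-\xi$,*
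$$
|\hat v(\pi)-v(\pi)|\le C(\pi)\,\varepsilon\qquad\text{for all target policies }\pi\text{ simultaneously.}
$$
*The model is fitted with an expected number of arithmetic operations and distance evaluations that is polynomial in $n$, $H$ and $b$.*

For fixed $\delta$ and $\Delta$, both the sample size and the running time are polynomial in $k,H,|\mathcal X|$ and $1/\varepsilon$ in two cases. The first is Euclidean or kernel separation with any alphabet. The second is $\ell_1$ separation with $d=O(\log k)$. If we set computation aside, $\ell_1$ separation suffices for every alphabet.

**Corollary 1.** *Let Assumptions 1 and 2 hold for the $\ell_1$ distance. Some estimator attains the error bound of Theorem 2, with probability at least $0.9$, from $(b|\mathcal X|)^c(kH/\varepsilon)^{c\lambda/\Delta^2}$ episodes of length $H_b+cb\lambda\Delta^{-2}\log(kH/\varepsilon)$.*

The proofs, in Appendix B, show that $\hat\tau$ is close to the law of $(S_T,Z,X_T,S_{T+1})$. This is the table we would estimate if the hidden state had been recorded. Conditioning on the state removes the confounding, and the Markov property removes the exponential dependence on the horizon. With a single action, the same argument learns an overcomplete hidden Markov model in total variation.

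### 5.3 Root-$n$ Estimation

Theorem 2 allows arbitrarily rare states, at the price of a high power of $1/\varepsilon$. If every state is visited, we can rewind to a fixed accuracy and then remove the remaining bias exactly.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose that $\omega_b(s)\ge\rho$ for all $s$, where $\rho>0$ is known. Some polynomial-time estimator attains the error bound of Theorem 2, with probability at least $0.9$, from*
$$
n\ge|\mathcal X|^c\,(e^\chi/\rho)^{c\lambda/\Delta^2}\,H^4/\varepsilon^2
$$
*episodes of length $H_b+cb\lambda\Delta^{-2}(\chi+\log(1/\rho))$.*

The episode length no longer depends on $\varepsilon$. The proof, in Appendix C, uses rewinding to construct complete and well-conditioned proxies from short windows of the past and the future. It then applies a spectral method to these proxies.

### 5.4 Lower Bounds

We finally examine how far the assumptions and the exponent can be improved. In the next theorem $b=1$, $E=\mathcal A$, the logging policy ignores the observation, and separation is in $\ell_1$. Episodes may be arbitrarily long. An estimator must reach the stated accuracy with probability at least $2/3$ in both models of a pair.

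**Theorem 4.** *In each part there are two models and a target policy with $C(\pi)\le4$ in both.*

*(a) **The threshold one half is sharp.** The models have two states, $\Delta=1$, and probability exactly $1/2$ of staying put. They have the same logged law, and their values differ by $1/5$.*

*(b) **Distinctness cannot be dropped.** The models satisfy Assumption 1 with $\delta=1/2$ and have a constant observation. They have the same logged law, and their values differ by $1/8$.*

*(c) **Invertibility is no substitute for a return pattern.** For infinitely many $k$, the models have $k$ states, $|\mathcal X|=O(k)$, $\Delta=1/2$ and $H=1$. All actions share one transition matrix, whose inverse has absolute row sums at most $5$. Error below $1/10$ requires at least $\exp(c\sqrt{k/\log k})$ episodes.*

*(d) **The exponent must grow as $\Delta$ shrinks.** For every even $d$ and every $\Delta\le1/16$, the models satisfy Assumptions 1 and 2 with $\delta=1/3$, $k\le\Delta^{-d/2}$ and $H=O(d/\Delta^2)$. Error below $H/5$ requires at least $c'\exp(cd/\Delta)$ logged steps in total.*

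For the parameters in part (d), Theorem 2 with locator (b) uses $\exp(O(d\Delta^{-1}\log(1/\Delta)))$ logged steps. The two exponents thus agree up to the factor $\log(1/\Delta)$. In particular, no polynomial of degree independent of $\Delta$ is possible. The constructions are in Appendix D.

## 6 Conclusion

We have shown that, in time-homogeneous models with a return pattern, the observations need only distinguish pairs of hidden states. This yields identification on general state spaces. Under constant separation it also yields polynomial-time OPE with exponentially more states than observation values, under the coverage condition of a fully observed MDP.

The results are theoretical, and the polynomials have high degree. Theorem 4(d) shows that some of this is unavoidable in the worst case. For large alphabets, the right dependence of the exponent on the separation lies roughly between $1/\Delta$ and $1/\Delta^2$ and remains open. We also do not know whether Corollary 1 can be achieved in polynomial time, or whether the return pattern can be learned from the data. Finally, we make no claim of semiparametric efficiency.

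## Appendix A. Identification by Rewinding

**Proof of Lemma 1.** There are $\binom{u-1}{m-1}\le2^u$ vectors $g$ with $|g|=u$. Hence $\sum_g|w(g)|\le\sum_u2^u\binom\ell u=3^\ell$.

Put $N=I-M$. The signed measure $N(s,\cdot)$ has norm
$$
1-M(s,\{s\})+M(s,\mathcal S\setminus\{s\})\le1-\delta .
$$
Consequently,
$$
\|\nu N\|\le(1-\delta)\|\nu\|,\qquad\|\nu M\|\le\|\nu\|,\qquad\sum_o\|\nu D_o\|=\|\nu\| . \tag{4}
$$
The series $\sum_{j\ge0}MN^j$ telescopes to $I$. Inserting it after each $D_{o_i}$ gives
$$
D_{\mathbf o}=\sum_{j_1,\dots,j_m\ge0}D_{o_1}MN^{j_1}\cdots D_{o_m}MN^{j_m}. \tag{5}
$$

We claim that the terms with $|j|\le\ell-m$ sum to $\widetilde D_{\mathbf o}$. Expand
$$
MN^{j_i}=\sum_{g_i\ge1}(-1)^{g_i-1}\binom{j_i}{g_i-1}M^{g_i}.
$$
The coefficient of $D_{o_1}M^{g_1}\cdots D_{o_m}M^{g_m}$ is then $(-1)^{|g|-m}$ times
$$
\sum_{|j|\le\ell-m}\ \prod_i\binom{j_i}{g_i-1}=[y^{\ell-m}]\,\frac{y^{|g|-m}}{(1-y)^{|g|+1}}=\binom\ell{|g|}.
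$$
Here $[y^u]$ extracts a coefficient, and we used $\sum_j\binom jh y^j=y^h(1-y)^{-h-1}$. This proves the claim.

By (4), the term of (5) with index $j$, applied to $\nu$, has norms summing over $\mathbf o$ to at most $(1-\delta)^{|j|}\|\nu\|$. With $\theta=1-\delta/2$, the omitted terms contribute at most $\|\nu\|$ times
$$
\sum_{|j|>\ell-m}(1-\delta)^{|j|}\le\theta^{\ell-m}\Big(1-\frac{1-\delta}\theta\Big)^{-m}=\theta^\ell\Big(\frac2\delta\Big)^m\le e^{-\delta\ell/2}\Big(\frac2\delta\Big)^m.\qquad\blacksquare
$$

We next record what happens when two readings surround one logged step. Let $T$ and $Z$ be as in Section 5.1, and put
$$
\mu_z=P(Z=z,\ S_T\in\cdot),\qquad M_x(s,\cdot)=P(X_1=x,\ S_2\in\cdot\mid S_1=s).
$$
By the Markov property, the expected total weight $w(g)w(g')$ of the valid pairs of readings that produce $(\mathbf o,z,x,\mathbf o')$ is $\mu_z\widetilde D_{\mathbf o}M_x\widetilde D_{\mathbf o'}\mathbf 1$. In particular, this number is determined by the logged law.

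Let $\beta'=(2/\delta)^me^{-\delta\ell/2}$. Replace the two factors $\widetilde D$ by $D$ one at a time, using Lemma 1 and $\sum_x\|\nu M_x\|\le\|\nu\|$. This gives
$$
\sum_{\mathbf o,z,x,\mathbf o'}\big|\mu_z\widetilde D_{\mathbf o}M_x\widetilde D_{\mathbf o'}\mathbf 1-\mu_zD_{\mathbf o}M_xD_{\mathbf o'}\mathbf 1\big|\le\beta'(1+\beta')+\beta'. \tag{6}
$$

**Proof of Theorem 1.** Fix $m$ and let $\ell\to\infty$ in (6). The logged law determines
$$
\mu_zD_{\mathbf o}M_xD_{\mathbf o'}\mathbf 1=\mathbb E\Big[\mathbb 1\{Z=z,X_T=x\}\prod_{i=1}^mp_{S_T}(o_i)\prod_{i=1}^mp_{S_{T+1}}(o_i')\Big].
$$
Summing over some of the symbols gives moments of lower degree, so all joint moments are determined. Polynomials are dense among the continuous functions on $\mathcal P\times\mathcal P$. Hence the two models give the same law to $(p_{S_T},Z,X_T,p_{S_{T+1}})$.

An injective Borel map between standard Borel spaces is a Borel isomorphism onto its image, which is Borel (the Lusin–Souslin theorem). We may therefore rename each state $s$ as $p_s$ in both models. Conditioning on $Z=1$ shows that the initial laws agree. Conditioning on $S_T$, and on $(S_T,A_T)$, shows that the kernels $P_O$ and $K$ agree $\omega_b$-almost everywhere.

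In the model in which it is covered, the target policy almost surely avoids the exceptional set during its $H$ steps. By induction on $t$, its trajectory has the same law in both models. $\blacksquare$

## Appendix B. Polynomial Sample and Time Complexity

**Proof of Lemma 2.** For (a), return the unit mass at the empirical law $\hat p$. Then $\mathbb E\operatorname{dist}(\hat p,p)\le\eta/2$. Changing one observation changes this distance by at most $2/m$. McDiarmid's inequality therefore bounds the probability that it exceeds $\eta$ by $e^{-m\eta^2/8}\le\beta$.

For (b), put $\alpha=\eta/2$, and let $\mathrm{Ch}_m$ be the Chebyshev polynomial of degree $m$. We first define $L_p$. Form the unit vector $u=(\pm\sqrt{p(o)})_o$ with independent uniform signs. Draw $y$ from the unit sphere of $\mathbb R^d$ with density
$$
\kappa^{-1}\,\mathrm{Ch}_m\big(\langle u,y\rangle/\cos\alpha\big)^2
$$
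relative to the uniform probability measure. By rotation invariance, the normalizing constant $\kappa$ does not depend on $u$. Let $L_p$ be the law of $(y_o^2)_o\in\mathcal P$.

If $|\langle u,y\rangle|\ge\cos\alpha$, then
$$
\sum_o|y_o^2-p(o)|\le\|y-u\|_2\|y+u\|_2\le2\sin\alpha\le\eta .
$$
Elsewhere $\mathrm{Ch}_m^2\le1$, so the error probability is at most $1/\kappa$.

To bound $\kappa$, consider the cap $\|y-u\|_2\le\alpha/2$. At most $(1+4/\alpha)^d$ such caps cover the sphere, so its measure is at least $(\alpha/5)^d$. On this cap, $\langle u,y\rangle/\cos\alpha\ge1+\alpha^2/4$. Since $\mathrm{Ch}_m(1+h)\ge\frac12(1+\sqrt{2h})^m$ for $h\ge0$, the polynomial is at least $\frac12e^{m\alpha/2}$ there. Thus $\kappa\ge\frac14e^{m\alpha}(\alpha/5)^d\ge1/\beta$.

It remains to estimate $L_p$ without bias from $m$ draws. Averaging over the signs leaves only monomials that are even in every coordinate of $u$. Hence $L_p$ is a polynomial in $p$ of degree at most $m$, with signed measures as coefficients. Using $\sum_op(o)=1$, write $L_p=\Psi(p,\dots,p)$ with $\Psi$ symmetric and $m$-linear.

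Let $e_o$ be the unit mass at $o$. Then $\Psi(e_{o_1},\dots,e_{o_m})$ has expectation $L_p$. The polarization identity gives
$$
\Psi(e_{o_1},\dots,e_{o_m})=\frac1{m!}\sum_{\emptyset\ne J\subseteq\{1,\dots,m\}}(-1)^{m-|J|}|J|^mL_{\hat p_J},
$$
where $\hat p_J$ is the empirical law of $(o_i)_{i\in J}$. The locator replaces each $L_{\hat p_J}$ by the unit mass at one draw from it. It has at most $2^m$ atoms and norm at most $2^mm^m/m!\le(2e)^m$. The density above is at most $e^{O(m)}$, so rejection sampling produces the draws in the stated time. $\blacksquare$

Let $\tau$ be the law of $(S_T,Z,X_T,S_{T+1})$. The next lemma is the usual simulation argument.

**Lemma 3.** *If $\hat\tau\ge0$ and $\|\hat\tau-\tau\|\le\zeta$, then the model fitted in Step 4 satisfies $|\hat v(\pi)-v(\pi)|\le3H^2C(\pi)\zeta$ for every $\pi$.*

**Proof.** For nonnegative vectors $u\neq0$ and $\hat u$, the total variation distance between their normalizations is at most $\|u-\hat u\|/\|u\|$. This also holds when $\hat u=0$ is normalized arbitrarily. Applying it to marginals of the two tables gives $\mathrm{TV}(\hat\mu,\mu)\le H_b\zeta$ and
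$$
\sum_s\omega_b(s)\,\mathrm{TV}\big(\hat P_O(\cdot\mid s),P_O(\cdot\mid s)\big)\le\zeta,\qquad\sum_{s,a}\omega_b(s,a)\,\mathrm{TV}\big(\hat K(\cdot\mid s,a),K(\cdot\mid s,a)\big)\le\zeta .
$$

Run $\pi$ in both models with shared policy randomness, and couple each draw maximally until the first disagreement. The probability of a disagreement is at most the initial distance plus the expected sum of the one-step distances along the true trajectory. This is at most $H_b\zeta+2HC(\pi)\zeta\le3HC(\pi)\zeta$, because $C(\pi)\ge1$. Returns lie in $[0,H]$, which proves the lemma. $\blacksquare$

**Proof of Theorem 2.** Given the full trajectory and $T$, draw $Y\sim L_{p_{S_T}}$ and $Y'\sim L_{p_{S_{T+1}}}$ independently. Let $Q$ be the law of $(Y,Z,X_T,Y')$, and let $Q^\flat$ be the average of the laws of $Y$ and $Y'$.

By (3), $\beta'\le\beta/B^2$. Applying the two locators multiplies the error in (6) by at most $B^2$. Therefore
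$$
\|\mathbb E\Lambda-Q\|\le3\beta\qquad\text{and}\qquad\|\mathbb E\Lambda^\flat-Q^\flat\|\le3\beta. \tag{7}
$$

Let $n'$ be the batch size, and let $\mathbb B_s$ be the closed ball of radius $\eta$ around $p_s$. Call $s$ *heavy* if $\frac12P(S_T=s)+\frac12P(S_{T+1}=s)\ge16\beta$.

*Proposals.* For a heavy state, $Q^\flat(\mathbb B_s)\ge15\beta$, and so $\mathbb E\Lambda^\flat(\mathbb B_s)\ge12\beta$. Since $\|\Lambda^\flat\|\le W$, each episode proposes a point of $\mathbb B_s$ with probability at least $12\beta/W$. Thus every heavy state has a proposal in its ball, except with probability
$$
k\exp(-12n'\beta/W). \tag{8}
$$

*Screening.* Condition on the first batch, which yields at most $2n'W$ proposals. By Hoeffding's inequality, all screening averages are within $\beta$ of their means, except with probability
$$
4n'W\exp\big(-n'\beta^2/(2W^2)\big). \tag{9}
$$
By (7), they are then within $4\beta$ of the corresponding $Q^\flat$-masses.

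If $y\in\mathbb B_s$ for a heavy $s$, its screening ball contains $\mathbb B_s$. Its average is at least $11\beta$, so it is kept. If $y$ is farther than $3\eta$ from every $p_s$, its screening ball misses every $\mathbb B_s$. Its average is at most $5\beta$, so it is rejected.

Each kept point is thus within $3\eta$ of exactly one $p_s$. Kept points belonging to the same state are at most $6\eta$ apart. Those belonging to different states are at least $\Delta-6\eta=7\eta$ apart. The centers therefore correspond one-to-one to a set $\hat{\mathcal S}\subseteq\mathcal S$ that contains all heavy states.

A point of $\mathbb B_s$ is within $4\eta$ of the center of $s$, if there is one. It is at least $9\eta$ from every other center. So it is decoded as $s$ when $s\in\hat{\mathcal S}$, and it is discarded otherwise.

*Counting.* Extend all tables by zero outside $\hat{\mathcal S}$. Decoding $(Y,Y')$ recovers $(S_T,S_{T+1})$ unless one of the two points misses its ball or one of the two states is not heavy. This has probability at most $2\beta+32k\beta$. The decoded table of $Q$ is therefore within $4\beta+64k\beta$ of $\tau$.

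Now condition on the first two batches. The table has at most $2k^2|\mathcal X|$ cells, and its norm is a maximum over sign patterns. By Hoeffding's inequality, the third-batch table is within $\beta$ of its mean, except with probability
$$
2^{2k^2|\mathcal X|}\exp\big(-n'\beta^2/(2W^2)\big). \tag{10}
$$
Removing negative entries cannot increase the distance to $\tau$. Together with (7), this gives
$$
\|\hat\tau-\tau\|\le8\beta+64k\beta\le72k\beta=\varepsilon/(3H^2). \tag{11}
$$
Lemma 3 now yields the error bound.

*Resources.* For either locator, $m=O(m_*)$, $k\le1/\beta\le e^m$ and $\log B=O(m)$. Hence $\ell=O(\lambda m_*)$ and $W=e^{O(\lambda m_*)}$. For a sufficiently large absolute constant $c$, each of (8), (9) and (10) is at most $\xi/3$. The readings use at most $H_b+2b\ell$ steps of an episode. The algorithm handles $O(nW)$ points and their pairwise distances, and $W\le n$. This gives the running time. $\blacksquare$

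**Proof of Corollary 1.** Let $\mathcal M$ be the class of models, including their logging policies, that satisfy the hypotheses. Let $n_0$ and $L$ be the sample size and episode length in Theorem 2 for locator (a), $\chi=2\log(4k^2)$ and $\xi=1/4$.

Suppose that two members of $\mathcal M$ have length-$L$ logged laws within $1/(4n_0)$ in total variation. Let $\mathcal F$ consist of the functions $\operatorname{sign}(p_s-p_{s'})$ for pairs of states within either model. Then $|\mathcal F|\le2k^2$, and both models satisfy Assumption 2 for this class.

Run the estimator with this $\mathcal F$ on $n_0$ episodes from the first model. With probability at least $3/4$, its table satisfies (11) for the first model after relabeling. With probability at least $1/2$, it does so for the second. Some output therefore does both. Hence the two true tables are within $2\varepsilon/(3H^2)$ after relabeling. By Lemma 3, the two values of any $\pi$ differ by at most $2C(\pi)\varepsilon$, where $C(\pi)$ refers to the first model.

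It remains to find a member of $\mathcal M$ whose logged law is this close to the truth. We use the minimum distance estimate (Devroye and Lugosi, 2001, Chapter 6). Given a finite family $\mathcal N$ and $n$ samples from $P$, it selects $\hat P\in\mathcal N$ such that, with probability at least $0.9$,
$$
\mathrm{TV}(\hat P,P)\le3\min_{P'\in\mathcal N}\mathrm{TV}(P',P)+c\sqrt{\log(2|\mathcal N|)/n}.
$$

A model has at most $4k^2|\mathcal X|$ parameters. By coupling, changing each by at most $h$ changes the logged law by $O(Lk|\mathcal X|h)$. Choose one member of $\mathcal M$ from each nonempty cell of a grid on the parameters. This gives a $1/(24n_0)$-net $\mathcal N$ with $\log|\mathcal N|=O(k^2|\mathcal X|\log(Lk|\mathcal X|n_0))$. So $O(n_0^2\log|\mathcal N|)$ episodes suffice. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. $\blacksquare$

## Appendix C. Root-$n$ Estimation

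**Proof of Theorem 3.** We may take $k\le1/\rho$. Run Steps 1 and 2 with locator (a) and $\beta=\rho/100$. Every state is heavy. By the analysis in Appendix B, the centers correspond to all the states with probability at least $39/40$. Condition on this event and use fresh episodes from now on. Matrix norms below are maximum absolute row sums.

*Well-conditioned proxies.* Let $I_s$ be the coordinate projection onto state $s$. Let $\widetilde I_s$ be the sum of $\widetilde D_{\mathbf o}$ over those $\mathbf o$ whose empirical law is decoded as $s$. Lemma 1 and the decoding error give
$$
\sum_s\|\nu(\widetilde I_s-I_s)\|\le3\beta\|\nu\| .
$$
Let $\Gamma$ have rows $\omega_b\widetilde I_s$, and let $\Phi$ have columns $\widetilde I_s\mathbf 1$. Then $\|\Gamma-\operatorname{diag}(\omega_b)\|\le3\beta$ and $\|\Phi-I\|\le3\beta$. These bounds and (4) imply
$$
\|\Gamma\|,\ \|\Phi\|,\ \|\Phi^{-1}\|\le2,\qquad\|\Gamma^{-1}\|\le2/\rho,\qquad\|M^{-1}\|\le1/\delta. \tag{12}
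$$

*An eigenvalue gap.* Draw $f$ uniformly from $[-1,1]^{\mathcal O}$, and put $D_f=\sum_of(o)D_o=\operatorname{diag}(p_sf)$. For $s\ne s'$, some coordinate of $p_s-p_{s'}$ has magnitude at least $\Delta/d$. Hence $P(|p_sf-p_{s'}f|\le\gamma)\le\gamma d/\Delta$. With $\gamma=\Delta/(20k^2d)$, the eigenvalues of $D_f$ are more than $\gamma$ apart with probability at least $39/40$.

*An exact formula.* Write $G_U=\Gamma U\Phi$ for $U\in\{I,M,D_fM\}\cup\{M_x:x\in\mathcal X\}$. Each entry of $G_U$ is exactly the mean of an observable statistic bounded by $9^\ell$. To form it, take the weighted sum over two successive decoded readings that start at $T$, and insert the following between them:

- nothing, for $U=I$;
- one valid block, for $U=M$;
- one valid block weighted by $f$ of its first observation, for $U=D_fM$;
- one step equal to $x$, for $U=M_x$.

The vectors $\Gamma\mathbf 1$ and $\mu_z\Phi$ are obtained in the same way from a single reading. Now
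$$
F:=G_I^{-1}\,G_{D_fM}\,G_M^{-1}\,G_I=\Phi^{-1}D_f\Phi .
$$
The spectral projections of $F$ are $\Pi_s=\Phi^{-1}I_s\Phi$, and so
$$
\tau(s,z,x,s')=\mu_zI_sM_xI_{s'}\mathbf 1=(\mu_z\Phi)\,\Pi_s\,(G_I^{-1}G_{M_x})\,\Pi_{s'}\,(G_I^{-1}\Gamma\mathbf 1). \tag{13}
$$
The estimator substitutes sample means in these formulas, removes negative entries, and applies Step 4.

*Stability.* On the circle of radius $\gamma/2$ around any eigenvalue of $F$, the resolvent of $F$ has norm at most $8/\gamma$, by (12). Suppose that $\|\hat F-F\|\le\gamma/16$. Then every matrix on the segment from $F$ to $\hat F$ has resolvent norm at most $16/\gamma$ on these circles. Each circle therefore encloses exactly one eigenvalue of $\hat F$, which is real by conjugation symmetry. Integrating the resolvent identity around the circle gives
$$
\|\hat\Pi_s-\Pi_s\|\le64\|\hat F-F\|/\gamma .
$$

Apart from these projections, each entry of (13) uses a fixed number of products and inversions. By (12), all the norms involved are polynomially bounded in $V=|\mathcal X|/(\rho\delta\Delta)$, as are $k$ and $1/\gamma$. Inversion satisfies $\|\hat G^{-1}-G^{-1}\|\le2\|G^{-1}\|^2\|\hat G-G\|$ whenever $\|\hat G-G\|\le1/(2\|G^{-1}\|)$. Consequently, if every sample mean has error at most $h\le V^{-c}$, then $\|\hat\tau-\tau\|\le V^ch$ after relabeling.

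Hoeffding's inequality gives $h=O\big(9^\ell\sqrt{\log(k|\mathcal X|)/n}\big)$ with probability at least $0.95$. Here $\ell=O(\lambda\Delta^{-2}(\chi+\log(1/\rho)))$. The stated sample size therefore makes $V^ch\le\varepsilon/(3H^2)$, and Lemma 3 completes the proof. $\blacksquare$

## Appendix D. Lower Bounds

If two values differ by at least twice the permitted error, a successful estimator distinguishes the two models. The two laws of the data must then be at total variation distance at least $1/3$. In parts (a) to (c), $H=1$ and the target policy plays $+1$. Every action has logging probability at least $1/4$, so $C(\pi)\le4$.

**Proof of Theorem 4(a).** In both models the states are independent and uniform on $\{\pm1\}$.

In the first model, $O_t$ and $A_t$ independently equal $S_t$ with probability $3/4$, and $R_t=\mathbb 1\{S_t=1\}$. Then $O_t$ is uniform, $P(A_t=O_t\mid O_t)=5/8$, and
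$$
P(R_t=1\mid O_t=o,A_t=a)=\tfrac12+\tfrac{o+a}5 .
$$
In the second model, $O_t=S_t$, the action equals $S_t$ with probability $5/8$, and the reward is Bernoulli with mean $\frac12+\frac{S_t+A_t}5$. The logs are i.i.d. with the same law. The values are $1/2$ and $7/10$. $\blacksquare$

**Proof of Theorem 4(b).** In the first model, $S_1$ is uniform on $\{\pm1\}$. The variables $A_t$ and $2R_t-1$ independently equal $S_t$ with probability $3/4$. If both equal $S_t$, the state flips with probability $4/9$. Otherwise it stays. The overall probability of staying is $3/4$, so $\delta=1/2$.

Suppose that $S_t$ is uniform given the earlier log. If $A_t\ne2R_t-1$, its posterior is uniform and it does not move. Otherwise the posterior puts mass $9/10$ on $A_t$, and the flip reduces this to $\frac9{10}\cdot\frac59=\frac12$. So $S_{t+1}$ is again uniform given the log.

The log is therefore i.i.d., with $A_t$ uniform and $P(2R_t-1=A_t\mid A_t)=5/8$. A one-state model reproduces it. The values are $1/2$ and $5/8$. $\blacksquare$

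**Proof of Theorem 4(c).** We begin each episode with one step of the models in part (a). We then let the state evolve invertibly while the observations carry no information about it.

Fix $J\ge2$. Let $G_0=\{\pm1\}$, and let $G_1,\dots,G_J$ be disjoint copies of $\{1,\dots,u\}\times\{0,1\}$. By the Gilbert–Varshamov bound, $\{0,1\}^u$ contains at least $e^{u/8}$ words at pairwise Hamming distance at least $u/4$. With $u=O(\log J)$, we can therefore give each label $x\in\bigcup_iG_i$ its own word $y(x)$. States are pairs $(t,x)$ of a layer $t\in\{0,\dots,J\}$ and a label. Thus $k=O(J^2\log J)$.

*Emissions.* The initial state is uniform on $\{(0,\pm1)\}$. These two states generate observations, actions and rewards as in the two models of part (a), and this is the only difference between our two models. In all other states the action is uniform and the reward is zero.

A state $(t,x)$ with $t\ge1$ and $x\in G_t$ emits $t$ together with the element of $\{1,\dots,u\}\times\{0,1\}$ that $x$ copies. Every remaining state $(t,x)$ emits $(t,i,y_i(x))$, with $i$ uniform. All pairs of observation laws are at $\ell_1$ distance at least $1/2$.

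*Transitions.* The layer advances cyclically. Call a label *used* at layer $t$ if it lies in $G_0\cup\dots\cup G_t$. On leaving layer $t<J$, a used label $x$ does each of the following with probability $1/3$:

- it stays unchanged;
- it becomes $(i,1-y_i(x))\in G_{t+1}$, with $i$ uniform;
- it becomes a uniform element of $G_{t+1}$.

In all other cases the label stays unchanged. Each nontrivial label update has the block form
$$
\begin{pmatrix}\frac13I&\frac23U\\0&I\end{pmatrix},\qquad\text{with inverse}\qquad\begin{pmatrix}3I&-2U\\0&I\end{pmatrix},
$$
where $U$ is stochastic. This gives the bound $5$ on the row sums of the inverse.

*Indistinguishability.* From every used label at a layer $t<J$, the next observation is uniform over the $2u$ symbols of layer $t+1$. Let $\nu$ be a signed measure of total mass zero on those labels. The third type of move contributes nothing to its image, so the transition shrinks its norm by a factor of at most $2/3$. Splitting the image according to the next record preserves the sum of the norms. Each piece again has total mass zero and is supported on used labels.

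For each value of $X_1$, apply this to the difference between the two joint laws of $(X_1,S_1)$. That difference has total mass zero by part (a). At layer $J$, the joint laws of the log and the current state are therefore within $(2/3)^J$ in total variation.

From then on the two models behave identically unless the label is still in $G_0$, which has probability $3^{-J}$. Entire episodes are thus within $2(2/3)^J$ in total variation. At least $(3/2)^J/6$ episodes are needed, and $J\ge c\sqrt{k/\log k}$. $\blacksquare$

**Proof of Theorem 4(d).** Put $u=d/2$. For $\theta\in[0,1]^u$, define $p_\theta(i,1)=\theta_i/u$ and $p_\theta(i,0)=(1-\theta_i)/u$. The set of $\theta'$ with $\|p_{\theta'}-p_\theta\|_1<\Delta$ has volume at most $(u\Delta)^u/u!\le(e\Delta)^u$. We can therefore choose $k=\lceil(e\Delta)^{-u}\rceil$ points whose laws are pairwise $\Delta$-separated. These points are the states.

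Let $q=\lfloor u/(16\Delta)\rfloor$. The polynomials in $\theta$ of degree at most $q$ form a space of dimension
$$
\binom{q+u}u\le\Big(\frac{e(q+u)}u\Big)^u\le\Big(\frac e{8\Delta}\Big)^u<k .
$$
Some nonzero signed measure on the states therefore annihilates all of them. Its normalized positive and negative parts, $\mu_+$ and $\mu_-$, have disjoint supports and equal moments up to degree $q$.

The two models start from $\mu_+$ and $\mu_-$ respectively. There are three actions, *hold*, *claim* and *reset*, and they are logged uniformly. The first two preserve the state, and *reset* redraws it from the initial law. So $\delta=1/3$, and the state has the initial law at all times in the logs. The reward is one for *claim* and zero otherwise.

Let $h=\lceil400d/\Delta^2\rceil$ and $H=2h$. The target policy holds for $h$ steps and finds the state whose observation law is nearest to the empirical law. It claims for the remaining steps if that state is in the support of $\mu_+$, and it holds otherwise. Since it never changes the state, $C(\pi)\le3$.

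The expected $\ell_1$ error of the empirical law is at most $\sqrt{d/h}\le\Delta/20$. By Markov's inequality, the policy finds the true state with probability at least $0.9$. The two values therefore differ by at least $0.8h=2H/5$.

Finally, couple the logged actions of the two models. Given the actions, the runs of observations between resets are independent. A run of at most $q$ observations has the same law in both models, because its probabilities are moments of degree at most $q$. A longer run requires $q$ consecutive actions other than *reset*. Among $N_0$ logged steps, this happens with probability at most $N_0(2/3)^q$. Hence $N_0\ge(3/2)^q/3$, and $q\ge d/(64\Delta)$. $\blacksquare$
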